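\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}

\title{Damped Constraints on the Stiefel Manifold\\ Can Perform Simulated Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study minimization on the Stiefel manifold when each orthogonality constraint obeys its own damped oscillator equation. Let the objective depend on the span of $p\le n-3$ columns, complete these to a square matrix, and start at rest from a small random perturbation of an orthogonal matrix. Along a suitable sequence of constant stiffness matrices, with separate dampings for the motion and the constraints, this deterministic system converges in law to a Langevin diffusion whose temperature tends to zero. Consequently, one choice of parameters brings each smooth objective with given derivative bounds within $\eps$ of its global minimum with probability at least $1-\eps$. Other smooth objectives, including the Procrustes problem, are covered after an exact reformulation in higher dimension. The parameters come from nested limits, and no bound on the cost is obtained.\\
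\textbf{Keywords}: Global optimization; Damped constraints; Simulated annealing; Geometric phase; Stiefel manifold.

\section{Introduction}

Gulliksson, Oleynik, \"Ogren and Bakhshandeh-Chamazkoti \cite{GOOB} minimize on the Stiefel manifold with a damped system whose trajectory may leave the manifold. Each constraint follows an oscillator equation with its own stiffness $K_{ij}$, as in \cite{Baumgarte,OG}. They analyse local stability for two model problems when all $K_{ij}$ are equal. They also report that this Lagrange approach tends to reach lower Procrustes minima than a projected method, and that other parameters can lead to other minima. This raises the question of whether damped constraints can make the method global.

We prove that they can, with no noise term, restart or time-dependent coefficient. The matrix is completed to a square one, the two dampings are different, and $K$ is chosen in a special way. The only randomness is a small perturbation of the starting point. The trajectory then approximates simulated annealing (Theorem \ref{thm:limit}) and ends near the global minimum value with high probability (Theorem \ref{thm:global}). This holds directly for objectives that depend on a subspace of codimension at least three, and after a reformulation for general smooth objectives (Theorem \ref{thm:lift}). It fails if the stiffnesses are equal or the constraints do not oscillate (Theorem \ref{thm:local}).

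The mechanism has three parts: 1. Oscillating constraints rotate the frame, as a falling cat turns by changing its shape. 2. The last two columns spin rapidly and kick the preceding column as the spin reverses. The exponential decay of the constraints makes the directions of the kicks asymptotically independent. 3. This noise is passed from column to column, and the same decay lowers the temperature.

For general objectives, the guarantees that we know for infeasible methods on the Stiefel manifold concern stationary points, see \cite{AP,GF,ZDGY}. Global guarantees have been obtained by injecting noise, see \cite{HKS,YGLW}. The usual deterministic sources of diffusion are a growing number of oscillators \cite{FKM} and a chaotic flow \cite{KM}. Closest to our mechanism is the rotational random walk that Saporta Katz and Efrati \cite{SKE} observed in a nonlinear three-mass system. Here the source is a fixed finite number of linear oscillators that the method already contains.

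Our results are existence theorems. They do not give an efficient algorithm, and the unbalanced Procrustes problem is in fact NP-hard \cite{Shu}. They also do not explain the particular experiments in \cite{GOOB}, which use equal stiffnesses and a distant start.

\section{Optimizing with a Completed Frame}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and
\[
[A,B]=AB-BA,\qquad y\wedge z=yz^\top-zy^\top,\qquad E_j=e_j\wedge e_{j+1}.
\]
Let $\St(n,p)=\{Y\in\R^{n\times p}\mid Y^\top Y=I\}$ and $q=n-p$. Until Section \ref{sec:lift} we assume $p\ge1$, $q\ge3$ and consider
\[
f_*=\min_{Y\in\St(n,p)}f(YY^\top).
\]
The linear eigenvalue problem is the case $f(P)=\frac12{\rm tr}(AP)$. Let $\cF_\Gamma$ be the class of $C^\infty$ functions of a symmetric $n\times n$ matrix whose gradient and Hessian have norm at most $\Gamma$ on $\{\|P\|_2\le2\}$.

We append $q$ columns that do not enter the objective. With $\Pi={\rm diag}(I_p,0)$, the problem becomes
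\begin{equation}\label{eq:F}
\min_{X\in\St(n,n)}F(X),\qquad F(X)=f(X\Pi X^\top).
\end{equation}
The set $\Gr=\{YY^\top\mid Y\in\St(n,p)\}$ is a compact connected manifold, which we give the Frobenius metric and the normalized volume. On it,
\[
\grad f(P)=[N(P),P],\qquad\text{where } N(P)=[\nabla f(P),P].
\]
For a skew-symmetric $E$, put $\partial_E\varphi(H)=\frac{d}{ds}\varphi(He^{sE})|_{s=0}$. If $H$ is orthogonal, the curves $He^{sE}\Pi e^{-sE}H^\top$ with $E=e_i\wedge e_j$, $i\le p<j$, are geodesics. Their velocities have length $\sqrt2$ and form an orthogonal basis of the tangent space. Hence the Laplacian $\Delta$ of $\Gr$ satisfies
\begin{equation}\label{eq:lap}
\sum_{i\le p<j}\partial_{e_i\wedge e_j}^2\big[\varphi(H\Pi H^\top)\big]=2(\Delta\varphi)(H\Pi H^\top).
\end{equation}
Likewise, for $p=1$ the same sum applied to $\varphi(He_1)$ gives the Laplacian of the unit sphere. A \emph{Brownian motion with rate} $k(t)$ is a diffusion with generator $k(t)\Delta$.

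\section{Damped Dynamical Systems}

\subsection{Lagrange Formulation with Two Dampings}

Let $G=\nabla F(X)$, $S=X^\top X$ and $C=\frac12(S-I)$. The system in \cite[Section 3.1]{GOOB} is
\[
\ddot X+\eta_X\dot X=-G-XM,\qquad \ddot C+\eta_C\dot C+K\odot C=0,
\]
where $M$ is symmetric, $K$ is symmetric with positive entries, and $\odot$ is the entrywise product. We divide time by $\eta_X$, put $\mu=\eta_X^{-2}$ and $\gamma=\eta_X\eta_C$, and write $K$ for $\eta_X^2K$. This gives the equivalent system
\begin{equation}\label{eq:sys}
\mu\ddot X+\dot X=-G-XM,\qquad \ddot C+\gamma\dot C+K\odot C=0.
\end{equation}
While $X$ has full rank, $M$ is determined by
\begin{equation}\label{eq:syl}
SM+MS=2\mu\dot X^\top\dot X-G^\top X-X^\top G+2(\mu\gamma-1)\dot C+2\mu K\odot C .
\end{equation}
All solutions below start at rest, $\dot X(0)=0$. The letter $c$ denotes constants that may change from line to line.

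\begin{lemma}\label{lem:exist}
Let $F$ be any smooth function of a square or rectangular matrix, and let $\|C(0)\|\le1/4$. For all $\mu,\gamma>0$ and all $K$, the solution of \eqref{eq:sys} exists for $t\ge0$ and satisfies $\|C(t)\|\le\|C(0)\|$. Moreover, $F(X(t))$ converges, and every limit point of $X(t)$ is a critical point of $F$ on the Stiefel manifold.
\end{lemma}

\begin{proof}
Each $\dot C_{ij}^2+K_{ij}C_{ij}^2$ is nonincreasing and $\dot C(0)=0$. This gives the bound on $C$, and hence $\frac12I\preceq S\preceq\frac32I$. Both $C$ and $\dot C$ decay exponentially. By \eqref{eq:syl}, $\|M\|\le c(1+\|\dot X\|^2)$, and
\[
\frac{d}{dt}\Big(F+\frac\mu2\|\dot X\|^2\Big)=-\|\dot X\|^2-\langle M,\dot C\rangle .
\]
Gr\"onwall's inequality bounds $\dot X$, so the solution is global. The identity then shows that the energy converges and that $\dot X\in L^2$. Since $(X,\dot X)$ stays in a compact set on which the vector field is smooth, the second and third derivatives of $X$ are bounded. Barbalat's lemma gives $\dot X\to0$ and then $\ddot X\to0$. Thus $G+XM\to0$.
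\end{proof}

\subsection{A First-order System}

We return to \eqref{eq:F} and assume that $\|X(0)-U_0\|\le1/5$ for an orthogonal $U_0$. Then Lemma \ref{lem:exist} applies. Let $R=S^{1/2}$, and define $\Theta$, $Q$ and $D$ by
\begin{equation}\label{eq:Q}
S\Theta+\Theta S=[R,\dot R],\qquad \dot Q=Q\Theta,\quad Q(0)=I,\qquad D=Q\Pi Q^\top .
\end{equation}
The matrix $\Theta$ is skew-symmetric, and $Q$ is the rotation of a deforming body with zero angular momentum, see Guichardet \cite{Guichardet}. The path $D$ lies in $\Gr$ and is determined by the constraint equation alone. It has a limit $D_\infty$ because $\Theta$ is integrable.

\begin{lemma}\label{lem:first}
Write $X=WQR$ with $W$ orthogonal, and put $P=X\Pi X^\top$ and $L=\frac12(\dot XX^\top-X\dot X^\top)$. Then
\[
\dot W=ZW,\qquad XX^\top Z+ZXX^\top=2L,\qquad \mu\dot L=-L-N(P).
\]
\end{lemma}

\begin{proof}
The last equation follows from $G=2\nabla f(P)X\Pi$ and $M=M^\top$. Put $U=WQ$ and $\Omega=U^\top\dot U$, so that $\dot X=U(\Omega R+\dot R)$. Then
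\[
2U^\top LU=\Omega S+S\Omega-[R,\dot R]=(\Omega-\Theta)S+S(\Omega-\Theta).
\]
It remains to note that $\dot WW^\top=U(\Omega-\Theta)U^\top$ and $XX^\top=USU^\top$.
\end{proof}

For any measurable path $D$ in $\Gr$, let $\bar W$ be the orthogonal solution of
\begin{equation}\label{eq:Wbar}
\dot{\bar W}=-N(\bar WD\bar W^\top)\bar W,\qquad \bar W(0)=U_0 .
\end{equation}
For two paths, Gr\"onwall's inequality gives
\begin{equation}\label{eq:lip}
\|\bar W_1(t)-\bar W_2(t)\|\le ce^{ct}\int_0^t\|D_1-D_2\|.
\end{equation}
Here and in the next lemma, $f\in\cF_\Gamma$ and $c$ depends only on $n$ and $\Gamma$. In particular, $c$ does not depend on $K$.

\begin{lemma}\label{lem:reduce}
Let $\delta=\|X(0)-U_0\|\le1/5$. For all $t,T\ge0$,
\begin{gather}
\|W(t)-\bar W(t)\|+\|P(t)-\bar W(t)D(t)\bar W(t)^\top\|\le ce^{ct}(\mu+\delta),\label{eq:finite}\\
\lim_{t\to\infty}F(X(t))\le f\big(W(T)D_\infty W(T)^\top\big)+c\mu+c\int_T^\infty\big(\|D-D_\infty\|^2+\|C\|^2\big).\label{eq:trap}
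\end{gather}
\end{lemma}

\begin{proof}
Since $L(0)=0$ and $N(P)$ is bounded, $\|L\|\le c$. We also have
\[
\|C\|\le c\delta,\qquad \|Z-L\|\le c\|C\|\,\|L\|,\qquad \|P-WDW^\top\|\le c\|C\|.
\]
Lemma \ref{lem:first} therefore gives
\[
\frac d{dt}(W+\mu LW)=-N(WDW^\top)W+O(\mu+\delta).
\]
As $\|W(0)-U_0\|\le c\delta$, Gr\"onwall's inequality proves \eqref{eq:finite}.

Next put $\tilde P=WD_\infty W^\top$ and $\mathcal E=f(\tilde P)+\frac\mu2\|L\|^2$. Then
\begin{align*}
\dot{\mathcal E}&=\langle N(\tilde P),Z\rangle-\langle N(P),L\rangle-\|L\|^2\\
&\le c\|L\|\big(\|C\|+\|D-D_\infty\|\big)-\|L\|^2\le c\big(\|C\|^2+\|D-D_\infty\|^2\big).
\end{align*}
Integrating from $T$ and using $P-\tilde P\to0$ gives \eqref{eq:trap}.
\end{proof}

\subsection{The Starting Point and the Stiffness Matrix}

Fix a random matrix $\Xi\in\R^{n\times n}$ that has a density, for example a Gaussian matrix. We start from
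\begin{equation}\label{eq:start}
X(0)=U_0(I+a\Xi),\qquad \dot X(0)=0,\qquad 0<a\le1 .
\end{equation}
Then $D$ does not depend on $f$, $\mu$ or $U_0$. Put $\xi=\frac12(\Xi+\Xi^\top)$ and $\zeta_j=-\frac12\xi_{jj}\xi_{j,j+1}$. The vector $\zeta\in\R^{n-1}$ also has a density.

Given positive numbers $w_j,\beta_j$ for $1\le j<n$, we take
\begin{equation}\label{eq:K}
K_{ij}=\omega_{ij}^2+\frac{\gamma^2}4,\qquad \omega_{jj}=\frac{w_j}{a^2}+\frac ja,\qquad \omega_{j,j+1}=\omega_{j+1,j}=\omega_{jj}+\beta_j\quad(j<n),
\end{equation}
and $\omega_{ij}=1$ for the remaining entries. Let $V$ solve
\begin{equation}\label{eq:chain}
\dot V=V\sum_{j=1}^{n-1}u_j(t)E_j,\qquad V(0)=I,\qquad u_j(t)=w_j\zeta_je^{-\gamma t}\sin\beta_jt .
\end{equation}

\begin{lemma}\label{lem:beats}
We have $\|C(t)\|\le(1+\gamma/2)\|C(0)\|e^{-\gamma t/2}$. If $\Xi,\gamma,w,\beta$ are fixed and $a\to0$, then $\|\Theta(t)\|\le ce^{-\gamma t}$ with $c$ independent of $a$, and $Q\to V$ uniformly on $[0,\infty)$.
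\end{lemma}

\begin{proof}
This is Lie bracket averaging, compare \cite{KJ}. The constraint equation gives
\begin{align*}
C_{ij}(t)&=C_{ij}(0)e^{-\gamma t/2}\Big(\cos\omega_{ij}t+\frac{\gamma}{2\omega_{ij}}\sin\omega_{ij}t\Big),\\
\dot C_{ij}(t)&=-C_{ij}(0)\frac{K_{ij}}{\omega_{ij}}e^{-\gamma t/2}\sin\omega_{ij}t .
\end{align*}
The first claim follows because $\omega_{ij}\ge1$. Since $C(0)=a\xi+O(a^2)$, we have $C=O(ae^{-\gamma t/2})$ and $\dot C=O(a^{-1}e^{-\gamma t/2})$. Expanding $R=(I+2C)^{1/2}$ in \eqref{eq:Q} gives
\[
\Theta=\tfrac12[C,\dot C]+O(ae^{-\gamma t})=O(e^{-\gamma t}).
\]

Consider a product $C_{im}\dot C_{mk}$ with $i\ne k$; the diagonal of the commutator is zero. If $\omega_{mk}=1$, the product is $O(a^2e^{-\gamma t})$. Otherwise it is $e^{-\gamma t}$ times a bounded combination of sinusoids with frequencies $|\omega_{mk}\pm\omega_{im}|$. These tend to infinity unless the two entries are $C_{jj}$ and $C_{j,j+1}$ for some $j$. That pair contributes
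\[
\tfrac12\big(C_{jj}\dot C_{j,j+1}-\dot C_{jj}C_{j,j+1}\big)E_j=u_jE_j+O(ae^{-\gamma t}).
\]
Hence $\int_0^t(\Theta-\sum u_jE_j)\to0$ uniformly in $t$. Now integrate by parts in
\[
Q(t)V(t)^\top-I=\int_0^tQ\Big(\Theta-\sum_j u_jE_j\Big)V^\top,
\]
using $\|\dot Q\|+\|\dot V\|\le ce^{-\gamma t}$.
\end{proof}

\section{Known Results}

This section lists the standard facts that the proofs need. If $\dot V_i=V_i\Omega_i$ with $\Omega_i$ skew-symmetric and $V_i(0)=I$, then differentiating $V_1V_2^\top$ gives
\begin{equation}\label{eq:duh}
\|V_1(t)-V_2(t)\|\le\int_0^t\|\Omega_1-\Omega_2\|.
\end{equation}
The \emph{propagator} of such an equation over $[s,t]$ is $V(s)^\top V(t)$.

\begin{theorem}[Landau--Zener formula, see \cite{Majorana,Zener}]\label{thm:LZ}
Let $\kappa_2\ne0$, and let $\Sigma\in SO(3)$ be the propagator of $dV/ds=V(\kappa_1E_1+\kappa_2sE_2)$ over $[-\ell,\ell]$. Then
\[
\lim_{\ell\to\infty}e_1^\top\Sigma e_1=2\exp\Big(-\frac{\pi\kappa_1^2}{2|\kappa_2|}\Big)-1 .
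\]
\end{theorem}

This is the usual formula for the two-level Hamiltonian $\frac12\left(\begin{smallmatrix}\kappa_2s&\kappa_1\\ \kappa_1&-\kappa_2s\end{smallmatrix}\right)$, transferred by the covering $SU(2)\to SO(3)$.

\begin{theorem}[Logarithmic Sobolev inequality with the Holley--Stroock factor, see \cite{BGL}]\label{thm:LSI}
There is $\kappa>0$ such that all smooth positive probability densities $\rho,\bar\rho$ on $\Gr$ satisfy
\[
\int\|\grad\log(\rho/\bar\rho)\|^2\rho\ \ge\ \kappa\,\frac{\min\bar\rho}{\max\bar\rho}\int\rho\log(\rho/\bar\rho).
\]
\end{theorem}

We write $\Rightarrow$ for convergence in law. On a separable metric space this convergence is metrizable, so a limit of limits is a limit along a single sequence. We also use the following approximation principle \cite[Theorem 3.2]{Billingsley}. If $x_i^m\Rightarrow x^m$ for each $m$, if $x^m\Rightarrow x$, and if $\lim_m\limsup_i\mathbb P({\rm dist}(x_i^m,x_i)>\delta)=0$ for every $\delta>0$, then $x_i\Rightarrow x$.

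Paths are compared in two Hilbert spaces. The first is $\cL=L^2([0,\infty),e^{-t}dt)$. The second, $\cH$, consists of the paths $x$ that differ from a constant $x_\infty$ by a square integrable function, with
\[
\|x\|_{\cH}^2=\|x_\infty\|^2+\int_0^\infty\|x-x_\infty\|^2 .
\]

\begin{lemma}\label{lem:law}
Let $x_i,x$ be measurable processes whose values all have the same fixed Euclidean norm.
\begin{enumerate}
\item[(a)] If $\E\prod_l\varphi_l(x_i(t_l))\to\E\prod_l\varphi_l(x(t_l))$ for all finite sets of times $t_l$ and polynomials $\varphi_l$, then $x_i\Rightarrow x$ in $\cL$.
\item[(b)] If $x_i\Rightarrow x$ in $\cL$, and $x$ and all $x_i$ satisfy $\E\|x(t)-x(s)\|^2\le ce^{-\gamma s}$ for $s\le t$ with the same $c$, then $x_i\Rightarrow x$ in $\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The coefficients of $x_i$ in an orthonormal basis of $\cL$ are bounded, and their joint moments converge by dominated convergence. So every finite truncation converges in law. By Parseval's identity and the fixed norm, the mean square truncation error converges to that of $x$. The approximation principle applies.

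(b) Replace a path on $[T,\infty)$ by its average over $[T,T+1]$. This map is continuous from $\cL$ to $\cH$, and its mean square error in $\cH$ is at most $c(1+T)e^{-\gamma T}$. The approximation principle applies again.
\end{proof}

\section{Brownian Motion from the Constraint Equation}

Fix $\gamma>0$. For $3\le m\le n$, keep only the terms $j>n-m$ in \eqref{eq:chain}, and let $z_m$ be column $n-m+1$ of the solution. It moves on the unit sphere of the last $m$ coordinates. Define
\begin{equation}\label{eq:r}
r_3(x)=\frac{\zeta_{n-2}^2}{|\zeta_{n-1}|}\,x,\qquad r_{m+1}(x)=\zeta_{n-m}^2\,x^2\,\frac{r_m(x)}{1+r_m(x)^2}.
\end{equation}
Almost surely, each $r_m$ is a rational function without poles on $[0,1]$, positive on $(0,1]$ and zero at $0$. It does not depend on $\gamma$.

We say that a path built from \eqref{eq:chain} \emph{can approach} a process $x$ if, jointly with $\zeta$, it converges in law to $(\zeta,x)$ along some deterministic sequence of parameters $(w,\beta)$. Limit processes are described conditionally on $\zeta$ and start where the path starts. The set of laws that a path can approach is closed.

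\subsection{Three Columns}

The idea that phases become independent between passages through resonance is known from other slow--fast systems, see \cite{Dolgopyat}. Here it follows from the factor $e^{-\gamma t}$.

\begin{lemma}\label{lem:three}
For every $\Lambda>0$, the path $z_3$ can approach in $\cL$ the Brownian motion on the two-sphere with rate $k(t)=\Lambda r_3(e^{-\gamma t})$.
\end{lemma}

\begin{proof}
Renumber the last three coordinates as $1,2,3$. Choose $\beta>0$ so that $\theta=e^{-\gamma\pi/(2\beta)}$ is transcendental, put $b=\sqrt{2\Lambda}$, and take
\[
u_1=b\lambda\zeta_1e^{-\gamma t}\sin\beta t,\qquad u_2=\tfrac12\lambda^2\zeta_2e^{-\gamma t}\sin2\beta t .
\]
We first let $\lambda\to\infty$. Put $t_m=(m-\frac12)\pi/\beta$ for $m\ge1$, and fix $\ell>0$. The windows $|t-t_m|\le\ell/\lambda$ leave gaps $J_0,J_1,\dots$ in $[0,\infty)$.

\emph{The windows.} In the variable $s=\lambda(t-t_m)$, the coefficient matrix converges uniformly on $[-\ell,\ell]$ to
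\[
e^{-\gamma t_m}\big((-1)^{m-1}b\zeta_1E_1-\beta\zeta_2sE_2\big).
\]
The propagator over the window therefore converges to the propagator $\Sigma_m$ of this limit equation, which is continuous in $\zeta$. By Theorem \ref{thm:LZ},
\begin{equation}\label{eq:angle}
\lim_{\ell\to\infty}e_1^\top\Sigma_me_1=2e^{-\pi k(t_m)/\beta}-1=:\cos\vartheta_m .
\end{equation}

\emph{The gaps.} Define
\[
\alpha=\arctan\frac{b\zeta_1}{\lambda\zeta_2\cos\beta t},\qquad \nu=\frac{u_2}{\cos\alpha},\qquad \phi_m=\int_{J_m}\nu\,dt .
\]
Then $u_1E_1+u_2E_2=\nu\,O_\alpha E_2O_\alpha^\top$, where the rotation $O_\alpha$ fixes $e_2$ and maps $e_3$ to $e_3\cos\alpha-e_1\sin\alpha$. Thus $VO_\alpha$ has the coefficient matrix $\nu E_2+O_\alpha^\top\dot O_\alpha$.

On a gap, $|\cos\beta t|\ge\beta\ell/(2\lambda)$ for large $\lambda$, and $\alpha$ has at most two monotone pieces. Its supremum and total variation are therefore at most $c/\ell$, with $c$ independent of $\ell$ and $\lambda$. By \eqref{eq:duh}, the propagator over any subinterval of a gap is within $c/\ell$ of $\exp(E_2\int\nu)$. Since $E_2e_1=0$, we get for $t\in J_m$
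\begin{equation}\label{eq:walk}
\big\|z_3(t)-e^{\phi_0E_2}\Sigma_1\cdots e^{\phi_{m-1}E_2}\Sigma_me_1\big\|\le c(m+1)/\ell+o(1).
\end{equation}

\emph{The phases.} Differentiation gives $\partial\nu/\partial\zeta_2=(u_2/\zeta_2)\cos\alpha$. Hence, locally uniformly on $\{\zeta_2\ne0\}$,
\[
\frac1{\lambda^2}\frac{\partial}{\partial\zeta_2}(\phi_0+\dots+\phi_{m-1})\to\frac12\int_0^{t_m}e^{-\gamma t}\sin2\beta t\,dt=\frac{\beta(1+\theta^{2m-1})}{\gamma^2+4\beta^2}.
\]
These numbers are linearly independent over $\mathbb Q$. So every nontrivial finite integer combination $\phi$ of the $\phi_m$ satisfies $\lambda^{-2}\partial\phi/\partial\zeta_2\to d$ for a constant $d\ne0$. Shifting $\zeta_2$ by $\pi/(d\lambda^2)$ then turns $e^{i\phi}$ into $-e^{i\phi}+o(1)$. Translation is continuous in $L^1$, so
\[
\int g(\zeta)e^{i\phi(\zeta)}\,d\zeta\to0\qquad\text{for every } g\in L^1(\R^{n-1}).
\]
Because $\zeta$ has a density, the $\phi_m$ modulo $2\pi$ converge, jointly with $\zeta$, to uniform angles that are independent of each other and of $\zeta$.

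With such angles, the product in \eqref{eq:walk} is a random walk on the sphere. Its $m$th step has a uniform direction and length $\arccos(e_1^\top\Sigma_me_1)$. Let $\ell\to\infty$ and use \eqref{eq:angle}, \eqref{eq:walk} and the approximation principle. It follows that $z_3$ can approach the walk that takes a step of length $\vartheta_m$ in a uniform direction at each time $t_m$.

\emph{Small steps.} On spherical harmonics of degree $l$, one step acts as multiplication by $\mathsf p_l(\cos\vartheta_m)$, where $\mathsf p_l$ is the Legendre polynomial. Let $\beta\to\infty$ through admissible values. Since $\mathsf p_l(1)=1$ and $\mathsf p_l'(1)=l(l+1)/2$,
\[
\prod_{s<t_m\le t}\mathsf p_l(\cos\vartheta_m)\to\exp\Big(-l(l+1)\int_s^tk\Big).
\]
Thus the transition operators converge on polynomials to those of the Brownian motion. The Markov property and Lemma \ref{lem:law}(a) complete the proof.
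\end{proof}

\subsection{Joining Two Blocks of Columns}

Let $V_0$ solve \eqref{eq:chain} with the term $j=p$ omitted. It is block diagonal, so $y=V_0e_p$ lies in $\R^p\times\{0\}$ and $z=V_0e_{p+1}=z_q$ lies in $\{0\}\times\R^q$. The matrix $H=VV_0^\top$ satisfies
\begin{equation}\label{eq:H}
\dot H=u_pH\,(y\wedge z),\qquad H(0)=I .
\end{equation}
Moreover, $V\Pi V^\top=H\Pi H^\top$, and $Ve_1=He_1$ when $p=1$.

The next lemma is a variant, with oscillating speed, of Li's homogenization theorem for perturbed geodesics \cite{Li}. Its proof uses the same corrector method.

\begin{lemma}\label{lem:join}
Let $\sigma\in\R$, and let $k>0$ be smooth with $k$ and $\dot k$ bounded. Along a sequence $\lambda\to\infty$, let $H$ solve \eqref{eq:H} with the following data:
\begin{itemize}
\item $u_p=\sigma\lambda e^{-\gamma t}\sin\lambda^2t$;
\item $z$ is a Brownian motion with rate $\lambda^2k(t)/(q-1)$ on the unit sphere of $\{0\}\times\R^q$;
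\item $y$ is a deterministic $C^1$ path on the unit sphere of $\R^p\times\{0\}$, with $\|\dot y\|\le c\sqrt\lambda$ and $\int_s^tyy^\top\to(t-s)\Pi/p$ for all $s<t$.
\end{itemize}
Then $H$ converges in law in $\cL$ to the diffusion with generator
\[
\mathcal A_t=\frac{\sigma^2e^{-2\gamma t}k(t)}{2pq\,(1+k(t)^2)}\sum_{i\le p<j}\partial_{e_i\wedge e_j}^2 .
\]
Also, $\E\|H(t)-H(s)\|^2\le ce^{-\gamma s}$ for $s\le t$, with $c$ independent of $\lambda\ge1$.
\end{lemma}

\begin{proof}
Put $\psi=y\wedge z$ and
\[
\chi=\frac{\sigma e^{-\gamma t}}{\lambda}\,\frac{k\sin\lambda^2t+\cos\lambda^2t}{1+k^2}.
\]
Then $u_p+\dot\chi-\lambda^2k\chi=O(\lambda^{-1}e^{-\gamma t})$ and
\begin{equation}\label{eq:uchi}
u_p\chi=\sigma^2e^{-2\gamma t}\,\frac{k-k\cos2\lambda^2t+\sin2\lambda^2t}{2(1+k^2)}.
\end{equation}
The It\^o drift of $z$ is $-\lambda^2kz$, and $\partial_\psi\varphi$ is linear in $z$. For a polynomial $\varphi$, the drift of $\varphi(H)+\chi\,\partial_\psi\varphi(H)$ is therefore
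\[
(u_p+\dot\chi-\lambda^2k\chi)\,\partial_\psi\varphi+\chi\,\partial_{\dot y\wedge z}\varphi+u_p\chi\,\partial_\psi^2\varphi .
\]
Writing $\E_s$ for expectation given the past at time $s$, we obtain
\begin{equation}\label{eq:ito}
\E_s\varphi(H(t))-\varphi(H(s))=\E_s\int_s^tu_p\chi\,\partial_\psi^2\varphi(H)+O(\lambda^{-1/2}e^{-\gamma s}),
\end{equation}
uniformly for bounded sets of polynomials of a given degree. The choice $\varphi=\|\cdot-H(s)\|^2$ gives
\begin{equation}\label{eq:incr}
\E_s\|H(t)-H(s)\|^2\le ce^{-\gamma s}\big(\min(t-s,1)+\lambda^{-1/2}\big),
\end{equation}
which contains the last claim.

Now let $t=s+h$ with $h\le1$. By \eqref{eq:incr}, replacing $H$ by $H(s)$ in the integral in \eqref{eq:ito} costs $O(h^{3/2})+o(1)$. Here and below, $o(1)$ is bounded by a deterministic quantity that vanishes as $\lambda\to\infty$. We have
\[
\partial_\psi^2=\sum_{i,i'\le p<j,j'}y_iy_{i'}z_jz_{j'}\,\partial_{e_i\wedge e_j}\partial_{e_{i'}\wedge e_{j'}} .
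\]
At every time after $s$, $\E_s(z_jz_{j'})\to\delta_{jj'}/q$ uniformly in $z(s)$. The oscillating terms of \eqref{eq:uchi}, multiplied by $y_iy_{i'}$, have integral $O(\lambda^{-3/2})$ by integration by parts. In the remaining term, $y_iy_{i'}$ converges weakly to $\delta_{ii'}/p$.

Let $\mathcal T_{s,t}$ be the transition operators of $\mathcal A_t$. They preserve the finite-dimensional space of polynomials of degree at most $\deg\varphi$, and on it $\mathcal T_{s,s+h}=I+\int_s^{s+h}\mathcal A_t\,dt+O(h^2)$. We have shown that
\[
\E_s\varphi(H(s+h))=\mathcal T_{s,s+h}\varphi(H(s))+O(h^{3/2})+o(1).
\]
Divide an arbitrary interval $[s,t]$ into steps of length $h$ at points $s_l$, and apply this estimate to the polynomials $\mathcal T_{s_l,t}\varphi$. Summing, and letting $\lambda\to\infty$ and then $h\to0$, gives $\E_s\varphi(H(t))=\mathcal T_{s,t}\varphi(H(s))+o(1)$. Repeated conditioning now verifies the hypothesis of Lemma \ref{lem:law}(a).
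\end{proof}

\begin{lemma}\label{lem:sphere}
For $3\le m\le n$ and every $\Lambda>0$, the path $z_m$ can approach in $\cL$ the Brownian motion with rate $\Lambda r_m(e^{-\gamma t})$.
\end{lemma}

\begin{proof}
The case $m=3$ is Lemma \ref{lem:three}. To pass from $m$ to $m+1$, use \eqref{eq:H} on the last $m+1$ coordinates, with blocks of sizes $1$ and $m$. Take $w_{n-m}=b\lambda$ and $\beta_{n-m}=\lambda^2$.

For fixed $b$ and $\lambda$, \eqref{eq:duh} shows that $z_{m+1}$ is a continuous function of $(\zeta,z_m)$. By induction, $z_{m+1}$ can approach the process obtained when $z_m$ is replaced by the Brownian motion with rate $\lambda^2r_m(e^{-\gamma t})/(m-1)$. Let $\lambda\to\infty$ and apply Lemma \ref{lem:join} conditionally on $\zeta$, with constant $y$, $\sigma=b\zeta_{n-m}$ and $k=r_m(e^{-\gamma t})$. The limit is the Brownian motion with rate $b^2r_{m+1}(e^{-\gamma t})/(2m)$. Choose $b^2=2m\Lambda$.
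\end{proof}

\subsection{The Langevin Limit}

In the next theorem, the paths may be defined arbitrarily on the event $a\|\Xi\|>1/5$, whose probability tends to zero.

\begin{theorem}\label{thm:limit}
Let $1\le p\le n-3$, let $\Xi$ have a density, and let $\gamma,\Lambda>0$. Put
\[
\tau(t)=\Lambda\,r_{q+1}(e^{-\gamma t}).
\]
There is a deterministic sequence of pairs $(a,K)$ of the form \eqref{eq:K}, with $a\to0$, along which the solutions of \eqref{eq:F}, \eqref{eq:sys}, \eqref{eq:start} have the following properties.
\begin{enumerate}
\item[(a)] $(\zeta,D)\Rightarrow(\zeta,D^*)$ in $\R^{n-1}\times\cH$, where, given $\zeta$, $D^*$ is the Brownian motion on $\Gr$ with rate $\tau$ started at $\Pi$.
\item[(b)] If also $\mu\to0$, then $X\Pi X^\top\Rightarrow P^*$ in $\cL$ for every smooth $f$ and every orthogonal $U_0$. Given $\zeta$, $P^*$ is the Langevin diffusion on $\Gr$ started at $U_0\Pi U_0^\top$ with generator
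\begin{equation}\label{eq:langevin}
\tau(t)\Delta-\langle\grad f,\grad\,\cdot\,\rangle .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We first find a sequence of parameters with indices $j<p$ such that, almost surely,
\begin{equation}\label{eq:iso}
\int_s^tyy^\top\to(t-s)\Pi/p\qquad\text{for all } s<t.
\end{equation}
For $p=1$ there is nothing to do. For $p=2$, take $\beta_1=1$ and $w_1\to\infty$. Then $y$ has the polar angle $w_1\zeta_1\int_0^te^{-\gamma s}\sin s\,ds$. The critical points of this function are isolated, so \eqref{eq:iso} follows from the Riemann--Lebesgue lemma.

For $p\ge3$, reverse the order of the coordinates, which preserves the form of \eqref{eq:chain}. By Lemma \ref{lem:sphere}, $y$ can approach a Brownian motion whose rate is an arbitrarily large multiple of a fixed positive function. The entries of $yy^\top-\Pi/p$ are spherical harmonics of degree two, so their time integrals tend to zero in mean square as the multiple grows. Hence \eqref{eq:iso} holds in probability for rational $s,t$ along some sequence. It holds almost surely along a subsequence, and then for all $s,t$ by boundedness.

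To the $i$th member of this sequence attach $\lambda\ge i$, with $\lambda\ge w_{p-1}^2$ if $p>1$. In that case $\|\dot y\|=|u_{p-1}|\le|\zeta_{p-1}|\sqrt\lambda$. Take $w_p=\lambda\sqrt{pq\Lambda}$ and $\beta_p=\lambda^2$. For fixed $i$, the path $H\Pi H^\top\in\cH$ depends continuously on $(\zeta,z)\in\R^{n-1}\times\cL$, by \eqref{eq:duh} and the exponential decay of $u_p$. By Lemma \ref{lem:sphere}, $V\Pi V^\top$ can therefore approach in $\cH$ the process obtained when $z$ is replaced by the Brownian motion with rate $\lambda^2r_q(e^{-\gamma t})/(q-1)$.

Now let $i\to\infty$, conditionally on $\zeta$. By Lemma \ref{lem:join}, \eqref{eq:lap} and Lemma \ref{lem:law}(b), these processes converge in law in $\cH$ to $D^*$. So $V\Pi V^\top$ can approach $D^*$. Finally, for fixed $(w,\beta)$ and each $\Xi$, Lemma \ref{lem:beats} and dominated convergence give $D\to V\Pi V^\top$ in $\cH$ as $a\to0$. A diagonal sequence proves (a).

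(b) By (a), \eqref{eq:lip} and \eqref{eq:finite}, $X\Pi X^\top$ converges in law to $P^*=\bar WD^*\bar W^\top$, where $\bar W$ solves \eqref{eq:Wbar} for the path $D^*$. The process $\bar W$ is adapted and of finite variation, and conjugation by it is an isometry of $\Gr$. In It\^o's formula for $\varphi(P^*)$, the motion of $D^*$ thus contributes the drift $\tau\Delta\varphi(P^*)$. The motion of $\bar W$ contributes the derivative of $\varphi$ along $-[N(P^*),P^*]=-\grad f$. This identifies the generator \eqref{eq:langevin}.
\end{proof}

\section{Convergence to the Global Minimum}

Our temperature decays exponentially, so the classical theorems on logarithmic cooling \cite{HKS} do not apply. We use the free energy instead, as in Miclo \cite{Miclo}.

\begin{lemma}\label{lem:cool}
For $\Gamma,\delta>0$ there are $\tau_0,T_0>0$ with the following property. Let $f\in\cF_\Gamma$. Let $\tau>0$ be smooth and nonincreasing on $[s,\infty)$, with values in $[\tau_0,2\tau_0]$ on $[s,s+T_0]$. Then the diffusion \eqref{eq:langevin}, with any law at time $s$, satisfies $\E f(P^*(t))\le f_*+\delta$ for all $t\ge s+T_0$.
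\end{lemma}

\begin{proof}
Assume $f_*=0$. Put $\bar\Phi(\tau)=-\tau\log\int e^{-f/\tau}$ and $\bar\rho=e^{(\bar\Phi-f)/\tau}$. We have $f\le\delta/4$ on a ball of radius $\delta/(4\Gamma)$, whose volume does not depend on its centre. So we can choose $\tau_0$, independently of $f$, such that $\bar\Phi(\tau)\le\delta/2$ for $\tau\le2\tau_0$.

For $t>s$, the law of $P^*(t)$ has a smooth positive density $\rho$, and $\int\rho\log\rho\ge0$. The free energy
\[
\Phi=\int f\rho+\tau\int\rho\log\rho=\bar\Phi(\tau)+\tau\int\rho\log(\rho/\bar\rho)
\]
is therefore an upper bound for $\E f(P^*(t))$. The Fokker--Planck equation gives
\[
\dot\Phi=-\tau^2\int\|\grad\log(\rho/\bar\rho)\|^2\rho+\dot\tau\int\rho\log\rho\le0 .
\]
On $(s,s+T_0]$, Theorem \ref{thm:LSI} improves this to $\dot\Phi\le-\kappa'(\Phi-\delta/2)$, where $\kappa'>0$ depends only on $n,p,\Gamma,\tau_0$.

It remains to bound $\Phi(s+1)$. Condition on $P^*(s)$. By Girsanov's theorem, the law of $P^*(s+1)$ has relative entropy at most $\Gamma^2/(4\tau_0)$ with respect to the corresponding law without drift. The latter is a heat kernel at a time at least $\tau_0$, so its density is bounded. By convexity of the entropy, $\Phi(s+1)\le c(n,p,\Gamma,\tau_0)$. Hence $\Phi(s+T_0)\le\delta$ for a suitable $T_0>1$, and $\Phi$ does not increase afterwards.
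\end{proof}

\begin{theorem}\label{thm:global}
Let $1\le p\le n-3$, $\Gamma>0$ and $0<\eps<1$, and let $\Xi$ have a density. There are constants $\mu,\gamma>0$, $0<a\le\eps$ and a symmetric matrix $K$ with positive entries such that the following holds for every $f\in\cF_\Gamma$ and every orthogonal $U_0$. With probability at least $1-\eps$, the solution of \eqref{eq:F}, \eqref{eq:sys}, \eqref{eq:start} exists for all $t\ge0$, satisfies $\|C(t)\|\le\eps$, has only critical points as limit points, and
\[
\lim_{t\to\infty}F(X(t))\le f_*+\eps .
\]
If $f$ is real analytic and $\eps$ is small enough, depending on $f$, then on the same event every limit point is a global minimizer.
\end{theorem}

\begin{proof}
Assume $f_*=0$, put $\delta=\eps^2/24$, and take $\tau_0,T_0$ from Lemma \ref{lem:cool}. No choice below depends on $f$ or $U_0$.

The rational function $r=r_{q+1}$ is almost surely increasing on some interval starting at $0$. Choose $x_0\in(0,1]$ and then $\Lambda$ so that, with probability at least $1-\delta$, $r$ increases on $[0,x_0]$ and $\Lambda r(x_0)\ge2\tau_0$. On this event there are $0<x_1<x_2\le x_0$ with $\Lambda r(x_1)=\tau_0$ and $\Lambda r(x_2)=2\tau_0$. The temperature decreases after the time $s=\gamma^{-1}\log(1/x_2)$, and it stays in $[\tau_0,2\tau_0]$ for the time $\gamma^{-1}\log(x_2/x_1)$. Choose $\gamma$ so that this time exceeds $T_0$ outside a further event of probability $\delta$. For large $T$, we have $T\ge s+T_0$ outside a third such event. Lemma \ref{lem:cool}, applied conditionally on $\zeta$, gives
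\[
\E\min\{1,f(P^*(T))\}\le4\delta .
\]

For a path $D\in\cH$ with values in $\Gr$, define
\[
\Psi(D)=\min\Big\{1,\ f\big(\bar W(T)D_\infty\bar W(T)^\top\big)+c\int_T^\infty\|D-D_\infty\|^2\Big\},
\]
with $c$ from \eqref{eq:trap}. As $T\to\infty$, both $D^*(T)-D^*_\infty$ and $\int_T^\infty\|D^*-D^*_\infty\|^2$ tend to zero in probability. We can therefore fix $T$ so that $\E\Psi(D^*)\le5\delta$ for all $f$ and $U_0$.

By \eqref{eq:lip}, the functions $\Psi$ form a bounded equicontinuous family as $f$ and $U_0$ vary. Skorokhod's representation theorem then shows that $\E\Psi(D)\to\E\Psi(D^*)$, uniformly in $f$ and $U_0$, along the sequence of Theorem \ref{thm:limit}. Far enough along it, $\E\Psi(D)\le6\delta$, and so
\[
\mathbb P\big(\Psi(D)\ge\eps/2\big)\le\eps/2 .
\]
On the event $a\|\Xi\|\le\eps/5$, Lemmas \ref{lem:reduce} and \ref{lem:beats} give
\[
\min\Big\{1,\lim_{t\to\infty}F(X(t))\Big\}\le\Psi(D)+c'(\mu+a\|\Xi\|),
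\]
where $c'$ depends only on $n,\Gamma,\gamma,T$. Choose $\mu$ small and go further along the sequence. Then, with probability at least $1-\eps/2$, this event occurs and the last term is at most $\eps/2$. Together with Lemma \ref{lem:exist}, this proves the first statement.

A real analytic function on the compact manifold $\Gr$ has finitely many critical values. The last statement follows once $(f_*,f_*+\eps]$ contains none of them.
\end{proof}

\section{General Objectives and the Procrustes Problem}\label{sec:lift}

Now let $1\le p\le n$ be arbitrary, and consider $\min_{\St(n,p)}F_0$ for a smooth $F_0$ with no symmetry. Assume that the gradient and Hessian of $F_0$ have norm at most $\Gamma\ge1$ on $\{\|Y\|_2\le4\}$.

Put $n'=p+\max(n,3)$. For a symmetric matrix $P$ of order $n'$, let $Y(P)$ be twice its block in rows $p+1,\dots,p+n$ and columns $1,\dots,p$. Define
\begin{equation}\label{eq:lift}
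f(P)=F_0(Y(P))+2\Gamma\big(p-\|Y(P)\|^2\big).
\end{equation}
The added term vanishes when $Y(P)\in\St(n,p)$. For the Procrustes objective $F_0(Y)=\frac12\|AY-B\|^2$, the function $f$ is again quadratic. We write $\hat Y$ for a point of $\St(n,p)$ nearest to $Y$.

\begin{theorem}\label{thm:lift}
Let $0<\eps<1$, and let $\Xi\in\R^{n'\times n'}$ have a density. There are $\mu,\gamma,a,K$, depending only on $n,p,\Gamma,\eps$ and the law of $\Xi$, with the following property. Apply \eqref{eq:F}, \eqref{eq:sys}, \eqref{eq:start} in dimension $n'$ to the function \eqref{eq:lift}, with any orthogonal $U_0$. With probability at least $1-\eps$, every limit point $Y$ of $Y(X(t)\Pi X(t)^\top)$ satisfies
\[
\|Y-\hat Y\|\le\eps,\qquad F_0(\hat Y)\le\min_{\St(n,p)}F_0+\eps .
\]
If $F_0$ is real analytic, as in the Procrustes problem, and $\eps$ is small enough depending on $F_0$ and $\Gamma$, then these limit points lie on $\St(n,p)$ and are global minimizers.
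\end{theorem}

\begin{proof}
If $P$ is an orthogonal projector, then $Y=Y(P)$ is a submatrix of the orthogonal matrix $2P-I$. Its singular values $\sigma_i$ thus lie in $[0,1]$, and
\[
\|Y-\hat Y\|\le\sum_i(1-\sigma_i)\le p-\|Y\|^2 .
\]
It follows that
\begin{equation}\label{eq:exact}
f(P)\ge F_0(\hat Y)+\Gamma\|Y-\hat Y\|.
\end{equation}
Conversely, every $Y\in\St(n,p)$ equals $Y(P)$ for the rank $p$ projector $P=\frac12\binom IY\binom IY^{\top}$, padded with zeros if $n<3$. Hence $f_*=\min_{\St(n,p)}F_0$. Since $p\le n'-3$ and $f\in\cF_{c\Gamma}$ with $c=c(n,p)$, Theorem \ref{thm:global} and \eqref{eq:exact} give both statements.
\end{proof}

\section{Cases where the Method Stays Local}

The infeasible start, the unequal stiffnesses, the oscillation and the appended columns are all needed in Theorem \ref{thm:global}. To see this, take a smooth $f$ with $f(P)=1$ when $P_{nn}\le1/2$ and $f(P)=0$ when $P_{nn}=1$. Then $f_*\le0$.

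\begin{theorem}\label{thm:local}
There is $\delta_0>0$, depending only on $n$, with the following property. If $\|X(0)-I\|\le\delta_0$ and $\dot X(0)=0$, then for this $f$ we have $F(X(t))=1$ for all $t$ in each of the following cases, whatever the remaining parameters:
\begin{enumerate}
\item $X(0)$ is orthogonal;
\item all entries of $K$ are equal;
\item $4K_{ij}\le\gamma^2$ for all $i,j$;
\item the system is run with only the first $m$ columns, where $p\le m<n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By uniqueness, it suffices to show that the solution with $G=0$ keeps $P_{nn}<1/2$.

In cases 1--3 this solution has $L=0$, so $X=W(0)QR$. In cases 1 and 2, $C(t)$ is a multiple of $C(0)$, and hence $\Theta=0$. In case 3 each $C_{ij}$ is monotone, so $\int_0^\infty\|\Theta\|\le c\|C(0)\|^2$. In all three cases $\|X(t)-I\|\le c\delta_0$.

In case 4, let $v$ be orthogonal to the columns of $X(0)$. By \eqref{eq:sys}, $v^\top X$ solves a homogeneous linear equation with zero initial data. So the column space of $X$ is constant, and the last row of $X$ has norm at most $c\delta_0$.
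\end{proof}

\section{Summary and Outlook}

On a completed frame, and with suitably chosen constant parameters, the constraint equation supplies both the noise and the cooling of simulated annealing. The Lagrange approach then comes arbitrarily close to the global minimum value with probability arbitrarily close to one. This holds directly for smooth objectives that depend on a subspace with $p\le n-3$, and through \eqref{eq:lift} for general smooth objectives.

The symplectic Euler scheme converges to the solution on bounded time intervals. For a given problem and $U_0$, it therefore inherits the approximate guarantee at a sufficiently late time if the step is small enough.

The construction uses widely separated frequencies, and we have not estimated how large they must be. The main open question is how much of the effect survives for moderate $K$, especially when $n$ is large and many oscillators are available. We also do not know whether Theorem \ref{thm:global} holds with $\eta_X=\eta_C$, or whether \eqref{eq:lift} can be avoided when $p<n$.

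\end{document}
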